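# Exact Minimum Time Headway and Uniform Peak Error Bounds for Connected Vehicles with Identical Look-Ahead Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how small a time headway can be employed by vehicles that apply identical gains to information from $r\ge2$ predecessors. Communication is ideal, and the actuators have unknown first-order lags in $[0,\tau_0]$. For an acceleration gain $k_a\in[0,1/r)$, Darbha, Konduri and Pagilla showed that headways above $4\tau_0/((1+r)(1+rk_a))$ suffice for robust string stability, and asked whether this bound is tight. We prove the following. (1) Under their spectral criterion, suitable position and velocity gains exist if and only if the headway exceeds $2\tau_0(1+\rho_r)/((1+r)(1+r\rho_rk_a))$, where $\rho_r=-\min_\theta\frac1r\sum_{l=1}^r\cos l\theta$. For $k_a=0$, this is lower by between 21% and, in the limit of large $r$, 39%. (2) The same threshold is exact for bounding the peak spacing errors and accelerations by a fixed multiple of the leader's peak acceleration, for all platoon lengths and with a different lag in every vehicle. Here the platoon starts in steady motion and its first $r-1$ followers use a stable on-board law. (3) The impulse response cannot be made non-negative at or just above the earlier bound. This answers a second question of the same authors in the negative.

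## I. Introduction

How much of the reduction in time headway offered by Vehicle-to-Vehicle (V2V) communication is captured by the known design bounds? The question matters because, under a Constant Time Headway Policy (CTHP) [2], the headway determines the capacity of a lane.

With on-board sensing alone, an actuation lag of up to $\tau_0$ forces a headway of at least $2\tau_0$ [3]. Darbha, Konduri and Pagilla [1] reduced this to $2\tau_0/(1+k_a)$ by feeding forward the predecessor's acceleration with gain $k_a$. For $r$ predecessors with identical gains, they obtained $4\tau_0/((1+r)(1+rk_a))$. They defined string stability through a spectral radius, but verified it through a sufficient condition on a sum of $H_\infty$ norms, and left the tightness of the result open. Ma, Pagilla and Darbha later established the same expression for actuation delays [4] and studied delayed communication [5]. Related bounds for laws that also feed back the vehicle's own acceleration are due to Bian et al. [6] and to Abolfazli, Besselink and Charalambous [7]. These works also impose a norm condition on the individual links.

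Safety depends on peak errors, which a frequency-domain condition does not directly control [8], [9]. The customary remedy is to require a non-negative impulse response. It was proposed in [1], with numerical support, that this requirement costs no additional headway. Vegamoor, Rathinam and Darbha [10] avoided the requirement by bounding the peak errors of a homogeneous string in terms of the energy of the leader's input, which excludes persistent maneuvers.

The present work departs from these studies in three ways:

1. We find the exact threshold for the model, the identical-gain controller and the spectral criterion of [1]. It is strictly below the earlier bound for every $r\ge2$ and $0\le k_a<1/r$.
2. We show that the same threshold governs time-domain bounds in every $L_p$ norm, including the peak norm, with lags that differ between vehicles. The sufficiency part extends to a class of unequal gains.
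3. We disprove the statement on non-negative impulse responses proposed in [1].

Some of the tools are classical. Necessity uses the Hermite–Biehler phase argument. The passage from frequency responses to peak norms adapts the theory of maximum-norm stability of difference schemes, due to Thomée and others [11], [12]. Here it must be applied to products of non-commuting matrices whose entries need not decay at high frequency.

Section II describes the problem, Section III presents the results, Section IV gives numerical values, and Section V concludes. The two longer proofs are in the Appendices.

## II. Background and Problem Description

Vehicle $0$ is the leader. Follower $i$ has position $x_i$, velocity $v_i$ and acceleration $a_i$, and obeys
$$\ddot x_i=a_i,\qquad \tau_i\dot a_i+a_i=u_i,\qquad \tau_i\in[0,\tau_0],\tag{1}$$
where $\tau_0>0$ and each $\tau_i$ is constant. With standstill distance $d$ and time headway $h\ge0$, the spacing error is $e_i=x_i-x_{i-1}+d+hv_i$.

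The followers $i\ge r$ use
$$u_i=\sum_{l=1}^rw_l\big[K_aa_{i-l}-K_v(v_i-v_{i-l})-K_p(x_i-x_{i-l}+ld+lhv_i)\big],\tag{2}$$
where $K_a\ge0$, $K_v,K_p>0$, $\sum_lw_l=1$ and $w_r\ne0$. The *identical-gain law* of [1] is the case $w_l=1/r$, $(K_a,K_v,K_p)=r(k_a,k_v,k_p)$. The followers $1\le i<r$ have too few predecessors for (2). We let them use the on-board law $u_i=-c_v(v_i-v_{i-1})-c_pe_i$, with any fixed gains $c_v>\tau_0c_p>0$.

Define
$$W(z)=\sum_lw_lz^l,\quad q(z)=1-W(z),\quad m=\sum_llw_l,\quad m_2=\sum_ll^2w_l,\quad \bar h=mh,$$
and
$$H(s;\tau)=\frac{N(s)}{D(s;\tau)}=\frac{K_as^2+K_vs+K_p}{\tau s^3+s^2+(K_v+\bar hK_p)s+K_p}.\tag{3}$$
For $i\ge r$, put $H_i=H(\cdot\,;\tau_i)$. For $1\le i<r$, let $H_i$ be (3) with $(K_a,K_v,K_p,\bar h,\tau)$ replaced by $(0,c_v,c_p,h,\tau_i)$. Its denominator is Hurwitz.

Suppose that the platoon starts in steady motion with zero spacing errors. The transfer functions $T_n$ from $a_0$ to $a_n$ and $F_n$ from $a_0$ to $e_n$ then satisfy $T_0=1$, $T_n=H_nT_{n-1}$ for $1\le n<r$, and
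$$T_n=H_n\sum_{l=1}^rw_lT_{n-l}\quad(n\ge r),\qquad F_n=\frac{(1+hs)T_n-T_{n-1}}{s^2}\quad(n\ge1).\tag{4}$$

We use two notions of string stability. Both include the requirement that $D(\cdot\,;\tau)$ be Hurwitz for all $\tau\in[0,\tau_0]$.

The platoon is *robustly string stable* [1] if all roots $\zeta$ of $\zeta^r-H(j\omega;\tau)\sum_lw_l\zeta^{r-l}$ satisfy $|\zeta|\le1$, for all real $\omega$ and all $\tau\in[0,\tau_0]$. Equivalently,
$$Q(j\omega,z):=D(j\omega;\tau)-W(z)N(j\omega)\ne0\quad\text{for }|z|<1.\tag{5}$$

The platoon is *uniformly $L_p$ string stable* if there is a constant $C$ such that
$$\|a_n\|_p+\|e_n\|_p\le C\|a_0\|_p\tag{6}$$
for all $n\ge1$, all $a_0\in L_p$ and all sequences of lags in $[0,\tau_0]$. As in [8], this asks for a bound independent of the platoon length, and not for a decrease at each vehicle.

We call the weights *admissible* if $m_2>0$ and $\operatorname{Re}q(e^{j\theta})>0$ for $0<\theta\le\pi$. Non-negative weights with $w_1>0$ are admissible. For admissible weights, $\operatorname{Re}q(z)>0$ whenever $|z|\le1$ and $z\ne1$, by the minimum principle. Moreover,
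$$m=\frac1\pi\int_0^\pi\frac{\operatorname{Re}q(e^{j\theta})}{1-\cos\theta}\,d\theta>0.$$
Two constants of the weights will be needed:
$$\rho=-\min_\theta\operatorname{Re}W(e^{j\theta}),\qquad \varphi=\inf_{0<\theta\le\pi}\operatorname{Re}\frac1{q(e^{j\theta})}.\tag{7}$$
We have $\rho>0$ because $\operatorname{Re}W$ has mean zero on the circle. We have $\varphi>0$ because $\operatorname{Re}(1/q)\to m_2/(2m^2)$ as $\theta\to0$. For non-negative weights, $|W|\le1$ on the circle, so $\rho\le1$ and $\varphi\ge1/2$.

## III. Minimum Headway with Communicated Information

We first state the exact result for identical gains. We then give the design behind it, apply that design to other information flows, and examine the sign of the impulse response.

### A. CTHP with Identical Gains on $r$ Predecessors

Write $\rho_r$ for the value of $\rho$ when $w_l=1/r$. The bound of [1, Theorem 2] is
$$h_{\rm DKP}=\frac{4\tau_0}{(1+r)(1+rk_a)}.\tag{8}$$

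**Theorem 1.** *Let $r\ge2$, $k_a\ge0$ and $h\ge0$. For the identical-gain law, the following are equivalent.*

*(a) $rk_a<1$ and*
$$h>h_{\min}:=\frac{2\tau_0(1+\rho_r)}{(1+r)(1+r\rho_rk_a)}.\tag{9}$$

*(b) Some $k_p,k_v>0$ make the platoon robustly string stable.*

*(c) Some $k_p,k_v>0$ make it uniformly $L_p$ string stable for every $p\in[1,\infty]$.*

*(d) Some $k_p,k_v>0$ make it uniformly $L_p$ string stable for at least one $p\in[1,\infty]$.*

The proof is in Appendix B.

**Remark 1.** In words, the bound (8) is never tight for $r\ge2$, and neither peak bounds nor unequal lags require any additional headway. Indeed, $\rho_r<1$, so
$$\frac{h_{\min}}{h_{\rm DKP}}=\frac{(1+\rho_r)(1+rk_a)}{2(1+r\rho_rk_a)}<1.$$
The proof of Lemma 1 in Appendix B shows that $\rho_r\le\rho_2=9/16$ and that $\rho_r\to-\min_{y>0}(\sin y)/y\approx0.2172$.

**Remark 2.** Suppose that $a_{i-l}$ in (2) is replaced by $a_{i-l}-a_i$. As observed in [1], division by $1+K_a$ restores the original form, with maximum lag $\tau_0/(1+K_a)$ and feedforward gain $K_a/(1+K_a)$. For identical gains and any $k_a\ge0$, the exact threshold is then
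$$\frac{2\tau_0(1+\rho_r)}{(1+r)\big(1+(1+\rho_r)rk_a\big)}.$$
This is below the value $2\tau_0/(1+2rk_a)$ of [6], although the spacing policy used there is somewhat different.

### B. CTHP with Weighted Information

The sufficiency part of Theorem 1 is a special case of the next result.

**Theorem 2.** *Let $r\ge1$, let the weights be admissible, let $K_a\in[0,1)$, and suppose that*
$$h>\frac{\tau_0(1+\rho)}{m(1+\rho K_a)}.\tag{10}$$
*Set $K_v=(1-K_a)/\bar h$ and $\lambda_0=(\tau_0/\bar h-K_a)/(1-K_a)$, so that $\lambda_0<1/(1+\rho)$. If $\lambda_0<\varphi$, take any $K_p>0$. Otherwise, take any $K_p$ with*
$$\bar hK_p>\tau_0\omega_1^2+\frac{\omega_1}{\sqrt\varphi},\qquad \omega_1=\frac1{\bar h\sqrt\varphi\,\big((1+\rho)^{-1/2}-\lambda_0^{1/2}\big)}.\tag{11}$$
*Then the platoon is robustly string stable and uniformly $L_p$ string stable for every $p\in[1,\infty]$. The constant in (6) can be chosen independent of $p$.*

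The proof is in Appendix A. Its main idea is that $q$ maps the unit disc into a convex set. A norm condition would replace this set by a full disc and lose the constant $\rho$. Convexity then allows all the lags to be treated at once.

### C. CTHP with One or Two Communication Links

**Corollary 1.** *In each of the following cases, some $k_p,k_v>0$ make the platoon uniformly $L_p$ string stable for every $p\in[1,\infty]$.*

*(a) Only the immediate predecessor is used, $k_a\in[0,1)$, and $h>2\tau_0/(1+k_a)$.*

*(b) The immediate and $r$-th predecessors are used with identical gains, $r\ge2$, $k_a\in[0,1/2)$, and*
$$h>\frac{2\tau_0(1+\hat\rho)}{(1+r)(1+2\hat\rho k_a)},\qquad \hat\rho=-\tfrac12\min_\theta(\cos\theta+\cos r\theta).$$

*Proof.* Apply Theorem 2 with $w_1=1$ in case (a), and with $w_1=w_r=1/2$ and $K_a=2k_a$ in case (b). ∎

The following observations may help in design.

(I) For odd $r$, $\hat\rho=1$ and (b) has the same threshold as the two-link result of [1], with a stronger conclusion. For even $r$, $\hat\rho<1$ and the threshold is also lower.

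(II) For non-negative admissible weights, $h>2\tau_0/(m(1+K_a))$ gives $\lambda_0<1/2\le\varphi$. Hence, at any headway strictly above the bounds of [1], the velocity gain of Theorem 2 gives (6) for *every* $K_p>0$.

(III) The gain prescribed by (11) grows without bound as $h$ approaches the threshold. The constant in (6) depends on the gains and on $h$.

(IV) Exactness is asserted only for identical gains on all $r$ predecessors. Other weights can make (10) smaller than (9).

### D. Sign of the Impulse Response

Section III-D of [1] proposes that, for $k_a\in(0,1)$ and $h\ge2\tau_0/(1+k_a)$, some gains make the impulse response non-negative for every $\tau\in[0,\tau_0]$. The next theorem, with $r=1$, shows that this fails for every $k_a$. In particular, the peak bounds above cannot be obtained through non-negativity.

**Theorem 3.** *For each $K_a\in[0,1)$ there is an $\epsilon_0>0$ with the following property. If $0\le\bar h<(1+\epsilon_0)\,2\tau_0/(1+K_a)$, then no $K_p,K_v>0$ make $D(\cdot\,;\tau_0)$ Hurwitz and the impulse response of $H(\cdot\,;\tau_0)$ non-negative.*

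*Proof.* Scale time so that $\tau_0=1$, and write $k=K_a$. A non-negative impulse response $g$ has integral $H(0)=1$. Thus
$$f(\omega):=1-|H(j\omega)|^2=\iint\big(1-\cos\omega(t-t')\big)g(t)g(t')\,dt\,dt'.$$
Since $1-\cos2y\le4(1-\cos y)$, it follows that
$$0\le f(2\omega)\le4f(\omega).\tag{12}$$
If $\bar h=0$, then $f<0$ for small $\omega\neq0$, so we may assume $\bar h>0$. Put
$$c=\bar hK_p,\qquad B=1-k^2-2K_v,\qquad \epsilon=(1-k)(1+k-2/\bar h).$$
Direct expansion gives
$$f(\omega)=\frac{\omega^2\Delta(\omega^2)}{|N(j\omega)|^2+\omega^2\Delta(\omega^2)},\qquad \Delta(x)=(x-c)^2+B(x-c)+\epsilon c.$$
By (12), $\Delta\ge0$ on $[0,\infty)$. Taking $x=c$ gives $\epsilon\ge0$. If $B\le2c$, taking $x=c-B/2$ gives $B^2\le4\epsilon c$. If $B>2c$, taking $x=0$ gives $B<2\epsilon$. Hence $|B|\le2\sqrt{\epsilon c}+2\epsilon$.

If the theorem were false, there would be a sequence of such designs with $\bar h\to2/(1+k)$, and so $\epsilon\to0$. Pass to a subsequence along which $c\to c_*\in[0,\infty]$.

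Suppose that $c_*<\infty$. Then $B\to0$ and $K_v\to(1-k^2)/2>0$. For $\omega\ne0$, $f$ converges to a function $f_*$ of the same form with $\Delta(x)=(x-c_*)^2$, and $f_*$ satisfies (12). If $c_*>0$, then $f_*(\sqrt{c_*})=0<f_*(2\sqrt{c_*})$. If $c_*=0$, then $f_*(2\omega)/f_*(\omega)\to16$ as $\omega\to0$. Both contradict (12).

Suppose that $c_*=\infty$. Then $B$ and $K_v$ are $o(\sqrt c)$. Since $|N(j\sqrt c)|\ge|1/\bar h-k|\,c$ and $1/\bar h-k\to(1-k)/2$, we obtain $f(\sqrt c)=O(\epsilon)\to0$. On the other hand, $4c\,\Delta(4c)\sim36c^3$ and $|N(2j\sqrt c)|^2=O(c^2)$, so $f(2\sqrt c)\to1$. This also contradicts (12). ∎

## IV. Numerical Values

Table I evaluates (8) and (9).

**Table I.** Headways in units of $\tau_0$.

| $r$ | $\rho_r$ | $h_{\rm DKP}$, $k_a=0$ | $h_{\min}$, $k_a=0$ | $h_{\rm DKP}$, $rk_a=\frac12$ | $h_{\min}$, $rk_a=\frac12$ |
|---|---|---|---|---|---|
| 2 | 0.5625 | 1.333 | 1.042 | 0.889 | 0.813 |
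| 3 | 0.439 | 1.000 | 0.719 | 0.667 | 0.590 |
| 5 | 0.346 | 0.667 | 0.449 | 0.444 | 0.382 |
| 10 | 0.280 | 0.364 | 0.233 | 0.242 | 0.204 |

As an example, take $r=2$, $k_a=0$ and $\tau_0=0.5$ s. Then $h_{\rm DKP}\approx0.667$ s and $h_{\min}\approx0.521$ s. Here $\varphi=5/9$, so Theorem 2 allows every $k_p>0$ when $h>0.6$ s and $k_v=1/(3h)$. This includes $h=0.63$ s, which is used in [1] as an example of a headway that violates the bound. Large position gains are prescribed only for $h_{\min}<h\le0.6$ s.

## V. Conclusions

For identical gains on $r\ge2$ predecessors, ideal communication and first-order lags, we have found the exact minimum time headway. It is the same for the spectral criterion and for length-independent peak bounds with unequal lags, although non-negative impulse responses are unavailable near it. Natural next questions are the exact thresholds under actuation delays, under a limit on the gains, and for the two-link information flow.

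## Appendix A: Proof of Theorem 2

Throughout, $C$ and the constants in $O(\cdot)$ are independent of the vehicle indices, the frequency and the lags. Condition (10) gives $\bar h>\tau_0$, so $D(\cdot\,;\tau)$ is Hurwitz for all $\tau\in[0,\tau_0]$. The choice of $K_v$ gives
$$D(s;\tau)=(1+\bar hs)N(s)+(\tau-K_a\bar h)s^3.\tag{13}$$

**1) Separation from a convex set.** Let
$$\Omega=\{y\in\mathbb C:\ \varphi|y|^2\le\operatorname{Re}y\le1+\rho\}.$$
This set is compact and convex. By (7) it contains $q(z)$ for $|z|=1$, and hence for $|z|\le1$. We claim that
$$U(\omega,\tau):=1-1/H(j\omega;\tau)\notin\Omega\qquad(\omega\ne0,\ 0\le\tau\le\tau_0).\tag{14}$$

By conjugation we may take $\omega>0$. Since $D-N=s(\tau s^2+(1-K_a)s+\bar hK_p)$, we have $U\ne0$, and (13) yields
$$Z:=\frac1U=\frac j{\bar h\omega}+\frac\lambda{1+j\xi},\qquad \lambda=\frac{\tau/\bar h-K_a}{1-K_a}\le\lambda_0,\qquad \xi=\frac{\tau\omega-\bar hK_p/\omega}{1-K_a}.$$
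Suppose that $U\in\Omega$. Then $\operatorname{Re}Z=\lambda/(1+\xi^2)\ge\varphi$, which is impossible if $\lambda_0<\varphi$.

In the other case, $\lambda<1$ gives $|\xi|\le\varphi^{-1/2}$. Therefore $\bar hK_p\le\tau_0\omega^2+\omega/\sqrt\varphi$, and (11) forces $\omega>\omega_1$. Using $\operatorname{Re}Z\ge\varphi$ again,
$$|Z|\le\frac1{\bar h\omega}+\sqrt{\lambda\operatorname{Re}Z}<\sqrt{\frac{\operatorname{Re}Z}{1+\rho}}.$$
Thus $\operatorname{Re}U=\operatorname{Re}Z/|Z|^2>1+\rho$, a contradiction. This proves (14).

Since $Q(j\omega,z)=N(j\omega)(q(z)-U)$ for $\omega\ne0$, and $Q(0,z)=K_pq(z)$, condition (5) follows. It remains to prove (6).

For $i\ge r-1$, let $Y_i=(T_i,\dots,T_{i-r+1})^{\mathsf T}$. For $i\ge r$ we have $Y_i=M_iY_{i-1}$, where $M_i$ is the companion matrix with first row $H_i\cdot(w_1,\dots,w_r)$. Let $\Phi_n$ denote either $T_n$ or $F_n$.

**2) Low frequencies.** Let $M(s)$ be the companion matrix with $H_i$ replaced by $1/(1+\bar hs)$. By (13), $M_i(s)=M(s)+O(|s|^3)$ for small complex $s$.

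By admissibility, $M(0)$ has the simple eigenvalue $1$, and its other eigenvalues lie in the open unit disc. The analytic eigenvalue $\zeta(s)$ with $\zeta(0)=1$ solves $W(1/\zeta)=1+\bar hs$. Since $W(e^x)=1+mx+m_2x^2/2+O(x^3)$,
$$\zeta(s)=\exp\big(-hs+\sigma s^2+O(|s|^3)\big),\qquad \sigma=\frac{m_2h^2}{2m}>0.$$
On a small disc $|s|\le2\delta$, there is an analytic invertible matrix $V(s)$ with first column $(1,\zeta^{-1},\dots,\zeta^{1-r})^{\mathsf T}$ such that
$$V^{-1}MV=\operatorname{diag}(\zeta,\tilde M),\qquad \|\tilde M\|\le\vartheta<1$$
in the Euclidean operator norm. The block $\tilde M$ is absent if $r=1$. Consequently, for some $C_1$ and small $\delta$,
$$\|V^{-1}M_iV\|\le\Lambda(s):=\exp\big(\operatorname{Re}(-hs+\sigma s^2)+C_1|s|^3\big).$$
Reduce $\delta$ so that $\Lambda\ge(1+\vartheta)/2$ on the disc and $2C_1\delta\le\sigma/2$. Then $\|Y_i\|\le C\Lambda^i$.

Write $V^{-1}Y_i=(\chi_i,\eta_i)$ with $\chi_i$ scalar. For $i<r$ we have $H_i=1-hs+O(|s|^2)=\zeta+O(|s|^2)$, so $\eta_{r-1}=O(|s|^2)$. For $i\ge r$,
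$$\chi_i=\zeta\chi_{i-1}+O(|s|^3\Lambda^i),\qquad \|\eta_i\|\le\vartheta\|\eta_{i-1}\|+C|s|^3\Lambda^i.$$
Summing a geometric series gives $\|\eta_i\|\le C|s|^2\Lambda^i$. Now $T_i=\chi_i+O(\|\eta_i\|)$ and $(1+hs)\zeta-1=O(|s|^2)$. Hence
$$|(1+hs)T_i-T_{i-1}|\le C|s|^2\Lambda^i.$$
For $1\le i<r$, this estimate follows directly from the expansion of $H_i$. Thus $F_n$ has no pole at zero, and each $\Phi_n$ is proper and stable.

For $s=x+jy$ in the disc, we have shown that
$$|e^{nhs}\Phi_n(s)|\le C\exp\big(n\sigma(3x^2-y^2)/2\big).$$
Put $\Psi_n(\omega)=e^{jnh\omega}\Phi_n(j\omega)$. On the circle $|s-j\omega|=\delta/\sqrt n$ we have $x^2\le\delta^2/n$ and $y^2\ge\omega^2/2-\delta^2/n$. Cauchy's estimate therefore gives
$$|\Psi_n(\omega)|+n^{-1/2}|\Psi_n'(\omega)|\le Ce^{-\sigma n\omega^2/4},\qquad|\omega|\le\delta.\tag{15}$$

**3) The remaining frequencies.** There is a $\gamma>0$ such that $\operatorname{dist}(U(\omega,\tau),\Omega)\ge\gamma$ for all $|\omega|\ge\delta$ and $\tau\in[0,\tau_0]$. On bounded frequency ranges this follows from (14) and compactness. Now let $|\omega|\to\infty$. If $K_a=0$, then $|U|\to\infty$ uniformly in $\tau$. If $K_a>0$, then
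$$U=1-\frac{1+j\tau\omega}{K_a}\big(1+O(1/|\omega|)\big).$$
Every finite limit point of $U$ thus has real part $1-1/K_a<0$ and lies outside $\Omega$.

Fix $\omega$ with $|\omega|\ge\delta$, and put $U_i=U(\omega,\tau_i)$. Since $U$ is affine in $\tau$, its values form a segment. Separating this segment from $\Omega$ gives a complex number $\nu$, with $|\nu|=1$, such that $\operatorname{Re}\nu(y-U_i)\ge\gamma$ for all $y\in\Omega$ and all $i$. Choose $b>1$, independent of $\omega$, with $\sum_l|w_l|(b^l-1)\le\gamma/2$. Then
$$\operatorname{Re}\nu\big(q(bz)-U_i\big)\ge\gamma/2\qquad(|z|=1).\tag{16}$$

Let $n>k\ge r-1$, and let $X_i=H_i\sum_lw_lX_{i-l}$ for $k<i\le n$, with arbitrary initial values $X_k,\dots,X_{k-r+1}$. Set $y_i=b^{i-k}X_i$ for $k<i\le n$, and $y_i=0$ otherwise. For $k<i\le n$,
$$y_i-\sum_lw_lb^ly_{i-l}-U_iy_i=b^{i-k}\sum_{l\ge i-k}w_lX_{i-l}.$$
The right side involves only the initial values and vanishes for $i>k+r$. Multiply by $\nu\bar y_i$, sum over $i$, and take real parts. By Parseval's identity and (16), the left side is at least $(\gamma/2)\|y\|_2^2$. Hence $\|y\|_2\le C\max_{0\le l<r}|X_{k-l}|$, which gives
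$$\|M_n\cdots M_{k+1}\|\le Cb^{-(n-k)}.\tag{17}$$

Next, $|D(j\omega;\tau)|\ge(1+\omega^2+\tau|\omega|^3)/C$. This follows from compactness for bounded $\omega$, and from the real and imaginary parts of $D$ for large $\omega$. The same holds for the on-board law. Therefore $|H_i|$ and $|H_i'|$ are uniformly bounded on the imaginary axis.

The real and imaginary parts of $H_i(j\omega)$ are bounded rational functions of $\omega$ of degree at most six. Each has a bounded number of intervals of monotonicity, so $\int|H_i'(j\omega)|\,d\omega\le C$.

The product rule and (17) give
$$|T_n|\le Cb^{-n},\qquad |T_n'|\le Cb^{-n}\sum_{i\le n}|H_i'|.$$
The factors $(1+hs)/s^2$ and $1/s^2$ in (4) are bounded for $|\omega|\ge\delta$, and their derivatives are bounded and integrable there. We conclude that
$$\sup_{|\omega|\ge\delta}\big(|\Phi_n(j\omega)|+|\Phi_n'(j\omega)|\big)+\int_{|\omega|\ge\delta}|\Phi_n'(j\omega)|\,d\omega\le Cnb^{-n}.\tag{18}$$

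**4) Return to the time domain.** Split $\Phi_n=\Phi_n/(1+s)+\Gamma_n$, where $\Gamma_n=s\Phi_n/(1+s)$.

Let $g$ be the impulse response of the first term. The Fourier transform of $g(t+nh)$ is $G(\omega)=\Psi_n(\omega)/(1+j\omega)$. By (15) and (18), $\|G\|_2^2\le Cn^{-1/2}$ and $\|G'\|_2^2\le Cn^{1/2}$. The Cauchy–Schwarz and Plancherel relations give
$$\|g\|_1^2\le\int\frac{dt}{n+t^2}\int(n+t^2)g(t+nh)^2\,dt=\frac{n\|G\|_2^2+\|G'\|_2^2}{2\sqrt n}\le C.$$

For the second term we use Hardy's inequality for the half-plane [13]. It states that if the Laplace transform $\hat f$ of $f$ belongs to the Hardy space $H^1$ of the right half-plane, then
$$\int_0^\infty\frac{|f(t)|}t\,dt\le\frac12\int_{-\infty}^\infty|\hat f(j\omega)|\,d\omega.$$
Let $\tilde g$ be the impulse response of $\Gamma_n-\Gamma_n(\infty)$. The transform of $t\tilde g(t)$ is $-\Gamma_n'$, which is rational, stable and $O(|s|^{-2})$, and so belongs to $H^1$. By (15), $|\Phi_n'(j\omega)|\le Cne^{-\sigma n\omega^2/4}$ for $|\omega|\le\delta$. Together with (18), this gives
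$$|\Gamma_n(\infty)|+\|\tilde g\|_1\le C\int_{-\delta}^\delta(1+n|\omega|)e^{-\sigma n\omega^2/4}\,d\omega+Cnb^{-n}\le C.$$

The impulse responses of $T_n$ and $F_n$ are therefore measures of uniformly bounded total variation. Young's inequality gives (6) for every $p$, with one constant. ∎

## Appendix B: Proof of Theorem 1

Here $w_l=1/r$, $m=(r+1)/2$ and $K_a=rk_a$. Write $q=\alpha-j\beta$ with $\alpha,\beta$ real, and regard these as functions of $\theta$ when $z=e^{j\theta}$. We first need a property of the Dirichlet kernel.

**Lemma 1.** *For $r\ge2$, there is a $\theta_*\in(0,\pi)$ such that $\alpha(\theta_*)=1+\rho_r$ and*
$$\beta(\theta)>0,\qquad \operatorname{Re}\frac1{q(e^{j\theta})}<\frac1{1+\rho_r}\qquad(0<\theta\le\theta_*).$$

*Proof.* For $r=2$, the maximum $\alpha=25/16$ occurs at $\cos\theta_*=-1/4$. On $(0,\theta_*]$ we have $\beta=\frac12\sin\theta\,(1+2\cos\theta)>0$. Also,
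$$\operatorname{Re}\frac1q=\frac13+\frac23\cdot\frac{2+\cos\theta}{5+4\cos\theta}$$
increases on this interval from $5/9$ to $5/8<16/25$.

For $r\ge3$, put $L=2r+1\ge7$, $x=\theta/2$ and $y=Lx$. Summing the geometric series gives
$$\alpha=\frac P{2r\sin x},\qquad \beta=\frac R{2r\sin x},\qquad P=L\sin x-\sin y>0,\qquad R=\cos x-\cos y.$$
Let $-\mu$ be the minimum of $\sin Lx/\sin x$ on $(0,\pi/2]$, attained at $x_*=\theta_*/2$. Then $2r(1+\rho_r)=L+\mu$.

The quotient is non-negative for $y\le\pi$. For $y>3\pi/2$, it exceeds its value $-1/\sin(3\pi/2L)$ at $y=3\pi/2$. Hence $\pi<Lx_*\le3\pi/2$, and
$$\mu\le\frac1{\sin x_*}\le\frac1{\sin(\pi/L)}\le\frac L3.$$
In particular, $\rho_r\le(r+2)/(3r)<9/16$. The location of $x_*$ also gives the limit stated in Remark 1.

For $0<x\le x_*$ we have $R>0$, and so $\beta>0$. The second assertion of the lemma is equivalent to
$$R^2>P(\mu\sin x+\sin y).\tag{19}$$

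*Case $0<y\le\pi$.* Since $\sin(x/2)\le\frac\pi{2L}\sin(y/2)$,
$$R=2\sin^2(y/2)-2\sin^2(x/2)\ge(1-\pi^2/196)(1-\cos y).$$
Thus $R^2>\frac89(1-\cos y)^2$. The right side of (19) is at most $(y-\sin y)(y/3+\sin y)$. It therefore suffices to show that
$$\psi(y):=8(1-\cos y)^2-3(y-\sin y)(y+3\sin y)\ge0.$$
We have $\psi(0)=0$ and, for $y<\pi$,
$$\psi'(y)=2(1+\cos y)\big[4\tan(y/2)+\sin y-3y\big].$$
The bracket vanishes at zero and has derivative $2\sec^2(y/2)+2\cos^2(y/2)-4\ge0$. Hence $\psi\ge0$.

*Case $y=\pi+t$, with $0<t\le\pi/2$ and $x\le x_*$.* Here $\mu\sin x\le1$. Also $P\le\pi+t+\sin t\le\pi(1+\sin t)$, because $t\le\frac\pi2\sin t$. The right side of (19) is thus at most $\pi\cos^2t$. Finally, $\cos x\ge\cos(3\pi/14)>0.78>\sqrt\pi-1$. It follows that $R=\cos x+\cos t>\sqrt\pi\cos t$, which proves (19). ∎

Theorem 2 shows that (a) implies (b) and (c), and (c) implies (d) trivially. Two implications remain.

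**(b) implies (a).** Take $\tau=\tau_0$. The cubic
$$Q(s,z)=s\big(\tau_0s^2+(1-K_a)s+\bar hK_p\big)+q(z)N(s)$$
is Hurwitz at $z=0$ and has a fixed leading coefficient. By (5), it has no imaginary root for $|z|<1$. By continuity of roots, it is Hurwitz for all $|z|<1$. Letting $z\to1$ shows that $\tau_0s^2+(1-K_a)s+\bar hK_p$ has no root in the open right half-plane. Hence $K_a\le1$.

On the imaginary axis,
$$\operatorname{Re}Q=\alpha K_p+\beta K_v\omega-(1-K_a+\alpha K_a)\omega^2,$$
$$\operatorname{Im}Q=\omega(\bar hK_p-\tau_0\omega^2)+J,\qquad J:=\operatorname{Im}(qN)=\alpha K_v\omega-\beta(K_p-K_a\omega^2).$$
For $|z|\le1$ and $z\ne1$ we have $\alpha>0$. Thus $\operatorname{Re}Q$ has one negative zero and one positive zero, and the latter is continuous in $z$. From now on, $\omega$ denotes this positive zero.

For $|z|<1$, the argument of the Hurwitz cubic increases strictly from $-3\pi/2$ to $3\pi/2$ along the imaginary axis. It therefore equals $\pi/2$ at the larger zero of $\operatorname{Re}Q$, so $\operatorname{Im}Q>0$ there. Passing to $z=e^{j\theta}$ gives
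$$\omega(\bar hK_p-\tau_0\omega^2)+J\ge0\qquad(0<\theta\le\theta_*).\tag{20}$$

As $\theta\downarrow0$, we have $\alpha\sim m_2\theta^2/2$ and $\beta\sim m\theta$. If $K_a=1$, then $\omega\ge\beta K_v/\alpha\to\infty$, and the left side of (20) is asymptotic to $-\tau_0\omega^3$. This is impossible, so $K_a<1$. Then $\omega\to0$ and $J=-mK_p\theta+o(\theta)<0$ for small $\theta$.

We claim that some $\theta\in(0,\theta_*]$ satisfies
$$J\le0\qquad\text{and}\qquad\frac{K_p}{\omega^2}<\frac{1+\rho_rK_a}{1+\rho_r}.\tag{21}$$
If $J\le0$ at $\theta_*$, take $\theta=\theta_*$. The second inequality then follows from $\operatorname{Re}Q=0$, $\alpha=1+\rho_r$ and $\beta>0$.

Otherwise, $J=0$ at some $\theta\in(0,\theta_*)$. There $qN(j\omega)$ is real, and $\operatorname{Re}Q=0$ gives $N(j\omega)=(1-K_a)\omega^2/q$. Taking real parts and using Lemma 1,
$$\frac{K_p}{\omega^2}=K_a+(1-K_a)\operatorname{Re}\frac1q<\frac{1+\rho_rK_a}{1+\rho_r}.$$
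This proves the claim. Combining (20) and (21) gives
$$\bar h\ge\frac{\tau_0\omega^2}{K_p}>\frac{\tau_0(1+\rho_r)}{1+\rho_rK_a},$$
which is (9).

**(d) implies (b).** Suppose that gains satisfying (d) violate (5) at some $\omega$ and $\tau$. Then $\omega\ne0$, since $Q(0,z)=K_pq(z)\ne0$ for $|z|<1$. The number $1/H(j\omega;\tau)$ lies in the open set $W(\{|z|<1\})$, and it is a non-constant affine function of $\tau$. Hence there is an interval of lags $\tau$ with *distinct* points $z_\tau$ in the open unit disc such that $W(z_\tau)=1/H(j\omega;\tau)$.

Give the first $r-1$ followers lag zero, and give all the others such a lag $\tau$. The $L_p$ gain of a stable system is at least the magnitude of its frequency response. By (6), the numbers $T_n=T_n(j\omega)$ are therefore bounded in $n$. For $|z|<1$, summing (4) gives
$$\Big(\frac1{H(j\omega;\tau)}-W(z)\Big)\sum_{n\ge r}T_nz^n=\sum_{i=0}^{r-1}\ \sum_{l=r-i}^rw_lT_iz^{i+l}.$$
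The right side is a polynomial independent of $\tau$, with leading coefficient $w_rT_{r-1}(j\omega)\ne0$. Yet it vanishes at each of the infinitely many points $z_\tau$. This contradiction completes the proof. ∎
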